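# Removing the Horizon from the Regret: The Adversarial Cost and Bandit Feedback Case

Claude

*Autonomous unpublished manuscript*

## Abstract

With fixed costs, the regret of tabular reinforcement learning need not grow polynomially with the length of an episode. We show that this remains true, at the same optimal rate, with an oblivious adversary, unknown transition and bandit feedback. For time-homogeneous finite-horizon MDPs whose trajectories have total cost or reward at most one, the minimax regret is $\tilde\Theta(\sqrt{SAK})$, where $S$, $A$ and $K$ are the numbers of states, actions and episodes. For stochastic shortest path with diameter $D$, it is $\tilde\Theta(D\sqrt{SAK})$, provided that each cost is seen when it is paid. The horizon and the hitting time of the optimal policy appear only in logarithms, even in the lower-order terms. In particular, the known lower bounds that grow with the hitting time rely on withholding the costs until the episode ends. Our optimal algorithms are not computationally efficient. We also give polynomial-time horizon-free algorithms with a worse dependence on $S$ and $A$.

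## 1 Introduction

**Table 1.** Expected regret with adversarial costs, bandit feedback and unknown transition, omitting logarithms and lower-order terms. $H$ is the horizon and $T_\star$ is the expected hitting time of the optimal policy. The first previous bound is obtained by unrolling the MDP into $H$ layers. The second also allows end-of-episode feedback.

| | Previous bound | Efficient (Theorem 1) | Optimal | Lower bound |
|---|---|---|---|---|
| Finite horizon, total cost at most 1 | $\sqrt{H^3SAK}$ (Li and Tsuchiya, 2026) | $\sqrt{S^5A^3K}$ | $\sqrt{SAK}$ (Theorem 3) | $\sqrt{SAK}$ |
| Shortest path, costs seen when paid | $\sqrt{S^3A^2DT_\star K}$ (Chen and Luo, 2021) | $D\sqrt{S^5A^3K}$ | $D\sqrt{SAK}$ (Theorem 2) | $D\sqrt{SAK}$ |

We study whether long episodes make learning harder when the costs change adversarially. A learner interacts for $K$ episodes with an unknown Markov decision process (MDP), sees only the costs of the state-action pairs she visits, and competes with the best fixed policy in hindsight. A regret bound is *horizon-free* if it depends at most polylogarithmically on the episode length.

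For fixed rewards, this question was posed by Jiang and Agarwal (2018), who normalize the total reward of every trajectory to be at most one. The optimal regret turned out to be $\tilde\Theta(\sqrt{SAK})$, as for contextual bandits (Zhang et al., 2021). Horizon-free regret is also possible for stochastic shortest path (SSP), where only the expected optimal cost is bounded (Tarbouriech et al., 2021).

Ji et al. (2024) asked whether such guarantees extend to adversarial rewards. They gave a positive answer under two restrictions: every reward is at most $1/H$, and the whole reward function is revealed. The first excludes sparse rewards, which are the point of Jiang and Agarwal's normalization. For SSP the answer appeared to be negative, since Chen et al. (2021) prove a lower bound of $\Omega(\sqrt{SADT_\star K})$.

We settle the question for tabular MDPs in both settings (see Table 1):

- (Section 4) We give polynomial-time horizon-free algorithms. For SSP, the learner observes each cost when she pays it, as is standard with stochastic costs. By the lower bound just mentioned, feedback at the end of the episode would not suffice.
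- (Section 5) For SSP, we show that $\tilde O(D\sqrt{SAK})$ regret is achievable. This matches the lower bound of Cohen et al. (2020) for fixed and known costs.
- (Section 6) Under Jiang and Agarwal's normalization, we show that $\tilde O(\sqrt{SAK})$ regret is achievable against the best time-dependent policy. This matches the contextual bandit lower bound.

**Technical contributions.** We start from the main idea of Chen and Luo (2021), which builds on the skewed occupancy measure of Chen et al. (2021). They weight the cost of step $h$ by $1+\lambda h$, so that the learner is charged more than she pays. They then spend the surplus on the variance and the transition estimation error. The benchmark is charged the same weights, which adds $\lambda DT_\star K$ to the regret.

We change the skew in two ways (Section 3). The excess weight grows exponentially in the cost paid so far. In addition, the learner abandons the episode at random, so that she reaches a step of weight $w$ with probability $1/w$. The benchmark is then charged nothing extra, and the weighted cost of an episode is always $O(D\ln K)$. The surplus pays both for finishing the abandoned episodes and for the transition error that they hide.

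For the optimal rates, we pass to the Bayesian problem and separate what an episode reveals about the costs from what it reveals about the transition. The leading term then involves only polylogarithmic information per state-action pair.

**Related work.** For fixed rewards, see also Wang et al. (2020) and Cohen et al. (2021), as well as Zhang et al. (2022) and Zhou et al. (2026), who remove even the logarithm of $H$. The result of Ji et al. (2024) is for linear mixture MDPs of dimension $d$. Its leading term is $d\sqrt K$, and $d=S^2A$ in the tabular case.

Adversarial SSP was introduced by Rosenberg and Mansour (2021), who already use a fast policy as a fallback. It was studied further by Chen et al. (2021, 2022), Chen and Luo (2021) and Johnson et al. (2025). All these bounds for adversarial costs are polynomial in a hitting time or in the inverse of the smallest cost.

For layered MDPs with $S$ states in total and costs in $[0,1]$, Li and Tsuchiya (2026) recently obtained the optimal rate $H\sqrt{SAK}$, efficiently and with high probability; see also Zhang (2026). Theorem 3 contains this leading term as a special case, in expectation and without efficiency. Like them, we stop trajectories at rarely seen transitions, a device also used by Zhang et al. (2022). The observation that a fixed relative accuracy can suffice for the optimal rate is also theirs. Our efficient algorithm uses the upper occupancy bounds of Jin et al. (2020).

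Our abandonment rule is a randomized ski-rental rule (Karlin et al., 1994; Purohit et al., 2018). Antoniadis et al. (2021) also cap a ski-rental cost in order to apply online learning. Combining minimax duality with an information argument goes back to Russo and Van Roy (2016), Bubeck et al. (2015) and Lattimore and Szepesvári (2019). Liu et al. (2025) develop related tools for fixed transitions and adversarial rewards. The posterior mean of the optimal occupancy measure is studied by Tarbouriech et al. (2023).

## 2 Preliminaries

An MDP has a set $\mathcal S$ of $S$ states, an initial state $s_0$, a terminal state $g\notin\mathcal S$, and a set $\Gamma$ of $SA$ state-action pairs $x=(s,a)$. The transition $P(\cdot|x)$ is an unknown distribution on $\mathcal S\cup\{g\}$. The adversary fixes cost functions $c_1,\dots,c_K$ on $\Gamma$ in advance. Neither $P$ nor $c_k$ depends on the step within an episode.

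**Two settings.** In the *finite-horizon* setting, an episode ends after $H$ steps or at $g$, which may be unreachable. Costs lie in $[-1,1]$, so rewards are included. Every trajectory that has positive probability under some policy satisfies $\sum_h|c_k(x_h)|\le1$. The learner sees the state after each step, and the costs of the visited pairs at the end of the episode. The benchmark $\pi^\star$ is the best time-dependent Markov policy for $\sum_kc_k$.

In the *SSP* setting, an episode ends at $g$. Costs lie in $[0,1]$, and $c_k(x_h)$ is revealed at step $h$. The diameter $D$ is the largest, over initial states, of the minimum expected time to reach $g$. The benchmark $\pi^\star$ is the best deterministic stationary policy among those that reach $g$ almost surely from every state. Its expected hitting time from $s_0$ is $T_\star$.

**Occupancy measure.** For a policy and a transition, $q(x,h)$ is the probability of playing $x$ at step $h$, and $q(x)=\sum_hq(x,h)$. Conversely, a nonnegative $q$ *induces* the policy $\pi(a|s)\propto q(s,a)$ in SSP, and $\pi_h(a|s)\propto q((s,a),h)$ in the finite-horizon setting. We write $q^\star$ for the occupancy measure of $\pi^\star$ under $P$.

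**Learning objective.** The regret $R_K$ is the learner's total cost minus $\sum_k\langle q^\star,c_k\rangle$. We bound $\mathbb E[R_K]$ and assume $K\ge\max\{2,SA\}$.

**Knowledge on key parameters.** In SSP, the learner knows $D$ and some $T\ge T_\star$, and we set $H=\lceil KT\rceil$. Only $\ln T$ enters the regret, so $T$ can be very loose.

**Other notations.** Let
$$\zeta=(SAHK)^{-10},\qquad \iota=\ln(1/\zeta),\qquad B=2+10\ln K .$$
The symbol $\lesssim$ hides absolute constants, and $\tilde O$ hides powers of $\iota$ and $\ln D$. We write $\mathbb E_k$ for the expectation given the history $\mathcal F_k$ before episode $k$.

## 3 Reduction to a Game with Exits

**The exit game.** We reduce both settings to a game in which an episode has at most $H$ steps and the learner may *exit* at any moment at price one. Her loss $\ell_k$ is the cost paid in episode $k$, plus one if she exits. For SSP, we divide all costs by $2D$, keeping the name $c_k$, and force an exit if $g$ is not reached in $H$ steps. Let $\tilde R_K=\sum_k(\ell_k-\langle q^\star,c_k\rangle)$.

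In the finite-horizon setting, an exit is carried out by acting arbitrarily. In SSP it is carried out by the Bernstein-SSP algorithm of Cohen et al. (2020) with unit costs, following Chen and Luo (2021).

**Lemma 1.** *In the finite-horizon setting, $\mathbb E[R_K]\le\mathbb E[\tilde R_K]$. In SSP, $\mathbb E[R_K]\le2D\,\mathbb E[\tilde R_K]+\tilde O(D^{3/2}S^2A)$.*

All our algorithms execute policies by the following procedure, whose parameters $F_h$ and $\kappa$ are defined next.

> **Algorithm 1: RUN$(\pi)$**
>
> Draw $U$ uniformly from $[0,1]$. For $h=1,\dots,H$:
> 1. (SSP only) If $F_h>\min\{U,1/2\}$, exit. This is an *abort*.
> 2. Play $x_h$ according to $\pi$ and observe $s_{h+1}$.
> 3. With probability $\kappa(x_h,s_{h+1})$, exit. This is a *cut*.
> 4. If $s_{h+1}=g$, stop.
>
> (SSP only) If the loop finishes, exit. This is a *timeout*.

**Skewed costs.** In SSP, define
$$F_h=\frac1K\exp\Big(\frac15\sum_{i<h}c_k(x_i)\Big),\qquad Y_x=\sum_{h:\,x_h=x}\frac{c_k(x)}{1-F_h},\tag{1}$$
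where the second sum is over the steps actually played. In the finite-horizon setting, $Y_x$ is the unweighted cost paid at $x$ before any exit. Let $Y=\sum_xY_x$.

The *path* of an episode is the trajectory that RUN would produce without aborts. Given the policy and the transition, it is independent of $U$ and $c_k$.

**Lemma 2.** *In SSP, $Y\le B$ always holds. Fix $c_k$ and a path that visits each $x$ exactly $N_x$ times. Then, over the randomness of $U$, we have $\mathbb E[Y_x]\le N_xc_k(x)$ and*
$$\mathbb E[\text{cost paid}]\le\mathbb E[Y]-2\Pr(\text{abort})+4/K .$$

Half of the negative term pays the price of the abort. The other half is used in Section 4.

**Transition estimation.** We divide the episodes into phases. Within a phase, $n(x,s')$ is the number of transitions from $x$ to $s'$ that RUN observed before the phase, and $n(x)=\sum_{s'}n(x,s')$. A phase ends after an episode in which the running count of some $(x,s')$ reaches $\max\{1,2n(x,s')\}$. There are at most $L=1+2S^2A\log_2(2KH)$ phases.

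The confidence set $\mathcal P$ consists of all transitions $P'$ such that, for all $(x,s')$,
$$|n(x)P'(s'|x)-n(x,s')|\le2\sqrt{n(x,s')\iota}+7\iota .$$
For an accuracy parameter $\sigma\le1/4$, set
$$M=2600\,S\iota/\sigma^2,\qquad\kappa(x,s')=\min\{1,M/n(x,s')\}.$$
We regard a cut as a move to a new terminal state $\dagger$. The *cut kernel* of $P$ is
$$P^\circ(s'|x)=(1-\kappa(x,s'))P(s'|x),\qquad P^\circ(\dagger|x)=\sum_{s'}\kappa(x,s')P(s'|x).$$
Let $\mathcal P^\circ$ be the set of cut kernels of members of $\mathcal P$. It is convex, and its rows can be chosen independently.

**Lemma 3.** *(a) With probability at least $1-4S^2AKH\zeta$, we have $P\in\mathcal P$ in every phase.*

*(b) The expected number of cuts is at most $N_\dagger=\tilde O(S^3A/\sigma^2)$.*

*(c) Any $Q,Q'\in\mathcal P^\circ$ have the same support, on which $|Q/Q'-1|\le\sigma$. For every $x$,*
$$\chi^2\big(Q(\cdot|x)\,\|\,Q'(\cdot|x)\big)\le\sigma^2\min\{Q(\dagger|x),Q'(\dagger|x)\}.$$

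The failure event in (a) adds $O(1)$ to $\mathbb E[\tilde R_K]$, because $\tilde R_K\le K(H+2)$. Part (c) has a consequence that does not involve the episode length. Let $\mathbb W$ and $\mathbb W'$ be trajectory laws with the same rule for acting and stopping, and with possibly time-varying kernels from $\mathcal P^\circ$. The chain rule and $\mathrm{KL}\le\chi^2$ give
$$\mathrm{KL}(\mathbb W\|\mathbb W')\le\sigma^2\,\mathbb W(\text{cut}).\tag{2}$$

## 4 Horizon-Free Regret in Polynomial Time

In each phase, we run Follow-the-Regularized-Leader over a set $\Omega\subset\mathbb R^\Gamma$ of occupancy measures. In SSP, $\Omega$ contains those of stationary policies under kernels in $\mathcal P^\circ$, subject to $\sum_xq(x)\le T$. In the finite-horizon setting, it contains those of Markov policies under time-varying kernels from $\mathcal P^\circ$.

With one variable per transition (and per step in the second case), $\Omega$ is the projection of an explicit polytope, as in Rosenberg and Mansour (2019). Hence each episode of Algorithm 2 needs one convex program and $SA$ linear programs.

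> **Algorithm 2: Log-barrier search with skewed costs**
>
> Set $\eta=\sqrt{SA/K}/(2B)$ and $\sigma=a_0/(SAB)$, for a small absolute constant $a_0$. In episode $k$, exit at once if $\Omega$ is empty. Otherwise:
> 1. Let $\hat q_k$ minimize $\eta\langle q,\sum_j\hat c_j\rangle-\sum_x\ln(q(x)+\zeta)$ over $\Omega$, where $j$ ranges over the earlier episodes of the phase. Call RUN on the corresponding policy $\pi_k$.
> 2. Let $u_k(x)$ be the largest occupancy of $x$ under $\pi_k$ over kernels in $\mathcal P^\circ$ (time-varying in the finite-horizon setting).
> 3. In SSP, set $\hat c_k(x)=Y_x/(u_k(x)+\zeta)$.
> 4. In the finite-horizon setting, set $\hat c_k(x)=(Y_x-b_k)/(u_k(x)+\zeta)-\bar\kappa(x)$, where $\bar\kappa(x)=\max_{Q\in\mathcal P^\circ}Q(\dagger|x)$ and $b_k=2\sigma\sqrt{\langle\hat q_k,\bar\kappa\rangle}+\zeta$.

**Analysis.** Aborts create a new difficulty. By placing high costs at the entrance of a region, the adversary can keep it unexplored, although its transitions still affect $u_k$. Let $\alpha_k$ and $\beta_k$ be the conditional probabilities of an abort and a cut in episode $k$. We show that the transition estimation error in SSP is of order
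$$\sigma SAB\,\big(\sqrt{\beta_k}+\alpha_k+1/K\big).$$
The sum of the $\beta_k$ is small by Lemma 3. The sum of the $\alpha_k$ can be linear in $K$, but it is cancelled by the negative term that the skew provides in Lemma 2.

**Theorem 1.** *Algorithm 2 ensures $\mathbb E[R_K]=\tilde O(\sqrt{S^5A^3K})$ in the finite-horizon setting, and $\mathbb E[R_K]=\tilde O(D\sqrt{S^5A^3K}+D^{3/2}S^2A)$ in SSP. If $P$ is known, its version without cuts ensures $\tilde O(\sqrt{SAK})$ and $\tilde O(D\sqrt{SAK})$ respectively.*

## 5 Optimal Regret for Stochastic Shortest Path

After rounding, the exit game is a finite zero-sum game (Appendix C.1). By the minimax theorem, it suffices to find a good strategy against each known prior on the transition, the benchmark and the cost sequence. The prior may correlate these arbitrarily.

Let $\theta=(P,\pi^\star)$, and write $P_\theta$ and $\pi_\theta$ for its components. It ranges over a finite set $\Theta$ with $\ln|\Theta|\lesssim S^2A\iota$. Let $v_\theta$ be the occupancy measure of $\pi_\theta$ under $P_\theta$.

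> **Algorithm 3: Playing the posterior mean occupancy**
>
> Set $\epsilon=1/(2000S^2A)$ and $\sigma=a_1\epsilon/(S^2A\iota)$, for a small absolute constant $a_1$. In each episode:
> 1. Let $\nu$ be the law of $\theta$ given the history and given that $P\in\mathcal P$ in all phases so far. Exit at once if this event is impossible.
> 2. Let $\pi$ be the policy induced by $\bar v=\mathbb E_\nu v_\theta$.
> 3. Let $\mu_x(\theta)=v_\theta(x)\nu(\theta)/\bar v(x)$, with $\mu_x=\nu$ if $\bar v(x)=0$. Let $\mu_{x,h}=\mu_x$ for all $h$.
> 4. Let $\bar P=\mathbb E_\nu P_\theta^\circ$ and $\tilde P_h(\cdot|x)=\mathbb E_{\mu_{x,h}}P_\theta^\circ(\cdot|x)$.
> 5. Call RUN$(\pi)$. Track the likelihood ratios of the observed transitions, relative to $\bar P$, for $\tilde P$ and for each $P_\theta^\circ$ with $\nu(\theta)>0$. If one leaves $[e^{-\epsilon/4},e^{\epsilon/4}]$ before the episode has ended, exit. This is a *halt*.

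**Analysis.** Consider the MDP in which each pair $x$ takes its mean cost and its transition from its own tilted posterior $\mu_x$. In this MDP, $\pi$ costs no more than the posterior expected cost of the benchmark. So regret arises only from the differences between the $\mu_x$ and $\nu$.

Let $\mathbb P_\mu$ be the law of the episode's observations when $\theta\sim\mu$, and define
$$I(\mu)=\mathrm{KL}(\mathbb P_\mu\|\mathbb P_\nu)+\epsilon\,\mathbb E_{\theta\sim\mu}\mathrm{KL}(\mathbb P_\theta\|\mathbb P_\nu).\tag{3}$$
Lemma 8 bounds the regret of an episode by roughly $B\sqrt{\sum_xI(\mu_x)}$. The first term of $I(\mu_x)$ is information about the single number $v_\theta(x)$. The second is information about all of $\theta$, but the factor $\epsilon$ compensates for the size of $\Theta$. Both sum to $\tilde O(1)$ over the episodes (Lemma 9).

**Theorem 2.** *In SSP, there is an algorithm that ensures, for every transition and every cost sequence,*
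$$\mathbb E[R_K]=\tilde O\big(D\sqrt{SAK}+DS^{11}A^5+D^{3/2}S^2A\big).$$

The leading term matches the $\Omega(D\sqrt{SAK})$ bound of Cohen et al. (2020). It is smaller by a factor $\sqrt{T_\star/D}$, up to logarithms, than the lower bound for end-of-episode feedback.

## 6 Optimal Regret for Finite-Horizon MDPs

Here no aborts are needed, but the benchmark depends on time. We make three changes to Algorithm 3.

First, there are too many time-dependent policies to include one in $\theta$. We take $\theta=(P,\sum_kc_k)$, which determines $\pi_\theta$ under a fixed tie-breaking rule. We still have $\ln|\Theta|\lesssim S^2A\iota$.

Second, $v_\theta(x,h)$ is now the occupancy measure of $\pi_\theta$ under the *cut* kernel $P_\theta^\circ$. We set $\mu_{x,h}(\theta)=v_\theta(x,h)\nu(\theta)/\bar v(x,h)$, or $\mu_{x,h}=\nu$ if the denominator vanishes. The definition of $\mu_x$ is unchanged. The $H$ tilted posteriors of a pair together cost only a factor logarithmic in $H$.

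Third, $v_\theta$ now changes between phases, and each change restarts the information bound. We therefore stop updating the counts after episode $K_0=\lceil K/L\rceil$, so that all later episodes lie in one phase.

**Theorem 3.** *In the finite-horizon setting, there is an algorithm that ensures, for every transition and every cost sequence,*
$$\mathbb E[R_K]=\tilde O\big(\sqrt{SAK}+S^{13}A^6\big).$$

Contextual bandits with $S-1$ contexts are a special case with $H=2$, so the leading term is optimal up to logarithms.

We have not optimized the lower-order terms. Our guarantees hold in expectation against an oblivious adversary, and the algorithms of Theorems 2 and 3 solve a very large matrix game. Adaptive adversaries, and the optimal rates in polynomial time, remain open.

## Appendix A: Omitted details for Section 3

### A.1 Proof of Lemma 1

In the finite-horizon setting, the cost after an exit is at most one.

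For SSP, apply Fact 1 (Appendix E) with $\delta=1/(2K)$, a union bound and the AM-GM inequality. With probability at least $1/2$, for all $n\le K$, the first $n$ calls to Bernstein-SSP take at most $2Dn+\Delta$ steps, where $\Delta=\tilde O(D^{3/2}S^2A)$. Whenever a copy of the algorithm violates this bound, replace it at once by a fresh copy.

The number $m$ of copies has expectation at most two. If there are $N$ exits, the copies receive at most $N+m$ calls and take at most $2DN+m(2D+\Delta+1)$ steps. The exit prices account for $2DN$ after rescaling. ∎

### A.2 Proof of Lemma 2

Let the path have $m$ steps, with costs $c_h$, and let $t$ be the number of these steps with $F_h\le1/2$. Only the first $t$ steps can be played. Their weights are at most two and their costs sum to at most $5\ln(K/2)+1$, so $Y\le B$.

Step $h\le t$ is played with probability $1-F_h$. This gives the bound on $\mathbb E[Y_x]$, and also
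$$\mathbb E[Y]-\mathbb E[\text{cost paid}]=\sum_{h\le t}c_hF_h\ge4\sum_{h\le t}(F_{h+1}-F_h)=4F_{t+1}-\frac4K ,$$
because $e^{c/5}-1\le c/4$ on $[0,1]$. If $t<m$, then $F_{t+1}>1/2$. If $t=m$, the abort probability is $F_m\le F_{t+1}$. In both cases $\Pr(\text{abort})\le2F_{t+1}$. ∎

### A.3 Proof of Lemma 3

(a) Apply Fact 2 with $\delta=2KH\zeta$ to the successive outcomes of each pair. Then take a union bound over the at most $2S^2A$ transitions $(x,s')$.

(b) At most $L$ cuts occur in episodes that end a phase. In any other episode, the $i$-th overall traversal of $(x,s')$ has $i<2n(x,s')$, so $\kappa(x,s')\le2M/i$. Decide the cut at that traversal by an independent uniform variable. A cut in such an episode requires this variable to be at most $2M/i$. The expected number of cuts is therefore at most $L+4S^2AM(1+\ln KH)$.

(c) Fix $x$. If $n(x,s')\le M$ for all $s'$, every cut kernel moves to $\dagger$ surely. Otherwise, write $n=n(x)$ and let $\hat Q$ be the cut version of the empirical distribution. Then $\hat Q(\dagger)=m/n$, where $m=\sum_{s'}\min\{n(x,s'),M\}\ge M$.

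Let $Q$ be the row at $x$ of a member of $\mathcal P^\circ$. If $n(x,s')\le M$, then $Q(s')=\hat Q(s')=0$. For the other $s'$,
$$|Q(s')/\hat Q(s')-1|\le9\sqrt{\iota/n(x,s')}.$$
By the Cauchy-Schwarz inequality,
$$|Q(\dagger)-\hat Q(\dagger)|\le\frac1n\sum_{s'}\kappa(x,s')\big(2\sqrt{n(x,s')\iota}+7\iota\big)\le\frac{9\sqrt{(S+1)m\iota}}n .$$
Put $\sigma_0^2=81(S+1)\iota/M\le\sigma^2/16$. The two displays give $|Q/\hat Q-1|\le\sigma_0$ and
$$\chi^2(Q\|\hat Q)\le162(S+1)\iota/n\le2\sigma_0^2\hat Q(\dagger).$$
Two such rows therefore satisfy $|Q/Q'-1|\le2\sigma_0/(1-\sigma_0)\le\sigma$ and
$$\chi^2(Q\|Q')\le\frac{8\sigma_0^2\hat Q(\dagger)}{1-\sigma_0}\le\sigma^2\min\{Q(\dagger),Q'(\dagger)\}.\qquad∎$$

## Appendix B: Omitted details for Section 4

Under a stationary policy, the number of visits to a pair is geometric once the pair is reached. This lets us convert total variation into relative error.

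**Lemma 4.** *Suppose $\Pr(N>j)=p\rho^j$ and $\Pr(N'>j)=p'\rho'^j$ for all integers $j\ge0$, where $N,N'$ are nonnegative integers, $p>0$ and $\rho,\rho'<1$. If their laws are within total variation $t$, then $p\min\{1,|\mathbb EN'/\mathbb EN-1|\}\lesssim t$.*

*Proof.* We may assume $t\le p/20$. Let $j\ge1$ be the least integer with $\rho^j\le1/2$. Then
$$\mathbb EN=\frac{\mathbb E\min\{N,j\}}{1-\Pr(N>j)/\Pr(N>0)},$$
and the same identity holds for $N'$ with the same $j$. The numerator is at least $pj/2$ and changes by at most $jt$ when $N$ is replaced by $N'$. The denominator is at least $1/2$ and changes by at most $2t/(p-t)$. ∎

Let $q^\circ\le q^\star$ be the occupancy measure of $\pi^\star$ under $P^\circ$. It is fixed within a phase, and it lies in $\Omega$ when $P\in\mathcal P$.

**Lemma 5.** *If $P\in\mathcal P$ in episode $k$, then*

1. $\sum_x(\hat q_k(x)+\zeta)|\hat c_k(x)|\le B$;
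2. $\mathbb E_k\langle q^\circ,\hat c_k\rangle\le\langle q^\star,c_k\rangle$;
3. $\mathbb E_k[\ell_k-\langle\hat q_k,\hat c_k\rangle]\lesssim\sqrt{\beta_k}+1/K$.

*Proof.* We drop the index $k$. Let $\mathbb W_Q$ be the trajectory law of $\pi_k$ under the kernel $Q$, without aborts or timeouts. Let $q$ be the occupancy measure of $\mathbb W_{P^\circ}$. Both $q$ and $\hat q$ are at most $u$.

*SSP.* Claims 1 and 2 follow from Lemma 2, which gives $Y\le B$ and $\mathbb E[Y_x]\le q(x)c(x)$.

For claim 3, let $\omega$ be the timeout probability and let $t=\sup_{Q\in\mathcal P^\circ}\mathrm{TV}(\mathbb W_Q,\mathbb W_{P^\circ})$. Fix $Q$, and consider the process that follows $P^\circ$ until RUN would end and follows $Q$ afterwards. By Eq. (2) and Pinsker's inequality, its distance from $\mathbb W_Q$ is at most $\sigma\sqrt\beta$. It differs from $\mathbb W_{P^\circ}$ only after an abort or a timeout, and from that point Eq. (2) bounds the distance by $\sigma$. Hence $t\le\sigma(\sqrt\beta+\alpha+\omega)$.

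Under the kernel that generates $\hat q$, the expected length is at most $T$. Markov's inequality thus gives $\omega\le1/K+t$, and so
$$t\le2\sigma(\sqrt\beta+\alpha+1/K).\tag{4}$$

Let $p(x)\le q(x)$ be the probability of visiting $x$ under $\mathbb W_{P^\circ}$, so that $\mathbb E[Y_x]\le Bp(x)$. If $p(x)>0$, then
$$1-\frac{\hat q(x)}{u(x)+\zeta}\le\frac\zeta{q(x)}+\min\Big\{1,\Big|\frac{u(x)}{q(x)}-1\Big|+\Big|\frac{\hat q(x)}{q(x)}-1\Big|\Big\}.$$
Both $u(x)$ and $\hat q(x)$ are mean visit counts under some $\mathbb W_Q$. Lemma 4 therefore gives $\mathbb E[Y-\langle\hat q,\hat c\rangle]\lesssim SAB(t+\zeta)$.

By Lemma 2, $\mathbb E[\ell]\le\mathbb E[Y]-\alpha+\beta+\omega+4/K$. Thus, for an absolute constant $C$,
$$\mathbb E[\ell-\langle\hat q,\hat c\rangle]\le-\alpha+\beta+C\,SAB\,t+C/K .$$
Substitute Eq. (4). For $a_0\le1/(2C)$ the coefficient of $\alpha$ is nonpositive, which proves claim 3.

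*Finite horizon.* Let $\hat\beta$ be the cut probability under the kernels that generate $\hat q$. Lemma 3(c) gives $\hat\beta\le\langle\hat q,\bar\kappa\rangle\le2\hat\beta$. Since KL dominates the squared Hellinger distance, Eq. (2) gives $(\hat\beta^{1/2}-\beta^{1/2})^2\le\sigma^2\hat\beta$. Hence $\hat\beta\le2\beta$, and $SAb\le\sqrt\beta+1/K$.

Eq. (2) also shows that any two laws $\mathbb W_Q$ are within total variation $2\sigma\hat\beta^{1/2}$. They have the same support, on which $|c(x)|N_x\in[0,1]$. Therefore
$$|c(x)|\,(u(x)+\zeta-q(x))\le b,\qquad|c(x)|\,(u(x)+\zeta-\hat q(x))\le b.\tag{5}$$

The sum in claim 1 is at most $1+SAb+2+SA\zeta\le5\le B$.

The first inequality in Eq. (5) gives $\mathbb E[\hat c]\le c-\bar\kappa$. Cutting changes the cost of $\pi^\star$ by at most its cut probability, which is at most $\langle q^\circ,\bar\kappa\rangle$. This proves claim 2.

Finally, $\mathbb E[\ell]=\langle q,c\rangle+\beta$. The second inequality in Eq. (5) gives
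$$\mathbb E[\ell-\langle\hat q,\hat c\rangle]\le\beta+2SAb+\langle\hat q,\bar\kappa\rangle\lesssim\sqrt\beta+1/K.\qquad∎$$

### B.1 Proof of Theorem 1

Apply Fact 3 with comparator $q^\circ$ in each phase where $P\in\mathcal P$. Its condition holds by claim 1, since $\eta B\le1/2$. Lemma 5, Lemma 3 and the Cauchy-Schwarz inequality give
$$\mathbb E[\tilde R_K]\lesssim\frac{LSA\iota}\eta+\eta KB^2+\sqrt{KN_\dagger}=\tilde O\big(\sqrt{S^5A^3K}\big).$$
Lemma 1 gives the first two bounds.

If $P$ is known, use a single phase, $\kappa=0$ and $u_k=\hat q_k$. In SSP, let $\Omega$ be the set of nonnegative solutions of the flow equations of $P$ with mass at most $T$. Carry out exits by the policy of minimum expected hitting time.

A flow dominates the occupancy measure of its induced policy. So $q\le\hat q$, $\omega\le1/K$ and $\mathbb E[Y-\langle\hat q,\hat c\rangle]\le SAB\zeta$. In the finite-horizon setting, $q=\hat q$ and $b=\zeta$. In both settings Lemma 5 holds with $\beta_k=0$, and the display above holds with $L=1$ and $N_\dagger=0$. ∎

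## Appendix C: Omitted details for Section 5

Sections C.1 to C.4 cover both settings, with the changes of Section 6 in the finite-horizon case.

### C.1 The Bayesian game

Round each $P(s'|x)$ with $s'\in\mathcal S$ down to a multiple of $\zeta$, and give the remaining mass to $g$. Round the costs toward zero to multiples of $\zeta$, which the learner can do as she observes them. The expected total loss of a strategy that uses rounded costs changes by $O(K^2H^2S\zeta)=O(1)$.

In SSP, rounding can only decrease the occupancy measure, the hitting time and the cost of $\pi^\star$. In the finite-horizon setting, it changes the total cost of each policy by $O(1)$. It also preserves the normalization, since every possible sequence of pairs is a prefix of one that was possible before.

It therefore suffices to consider the game in which the opponent picks a rounded instance. In SSP the opponent also picks a deterministic stationary benchmark with hitting time at most $T$. Both players have finitely many pure strategies. By von Neumann's theorem, a bound that is achievable against every prior is achieved by one randomized strategy against every instance.

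Fix a prior. Let $\tau\le K$ be the last episode such that $P\in\mathcal P$ in all episodes up to it. Add the events $\{j\le\tau\}$, for $j\le k$, to $\mathcal F_k$. On $\{k\le\tau\}$, the distribution $\nu$ of Algorithm 3 is then the law of $\theta$ given $\mathcal F_k$. The episodes after $\tau$ contribute $O(1)$ by Lemma 3(a).

In Sections C.2 and C.3 we fix an episode $k\le\tau$, condition on $\mathcal F_k$, and consider only $\theta$ in the support of $\nu$. The kernels $P_\theta^\circ$, $\bar P$ and $\tilde P_h$ all lie in $\mathcal P^\circ$.

### C.2 Separating costs from transitions

One step changes a log-likelihood ratio by at most $2\sigma\le\epsilon/4$. So every tracked ratio stays in $[1-\epsilon,1+\epsilon]$ throughout the episode.

**Lemma 6.** *Under each of $\bar P$, $\tilde P$ and $P_\theta^\circ$, a halt has probability at most $\zeta^2$, even without aborts.*

*Proof.* Work under $\bar P$ and consider one tracked ratio $\Lambda$. A step from $x$ multiplies it by $1+z$. By Lemma 3(c), $|z|\le\sigma$, $\mathbb Ez=0$ and $\mathbb Ez^2\le\sigma^2p$, where $p=\bar P(\dagger|x)$.

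Let $\lambda=\pm a/\sigma$ for a small absolute constant $a$, and take $a_1\le a$ so that $|\lambda|\ge1$. Taylor's theorem gives $(1+z)^\lambda\ge1/2$ and $\mathbb E(1+z)^\lambda\le1+p/4$. Consequently
$$\mathbb E\big[(1+z)^\lambda(2-\mathbb 1\{\text{cut}\})\big]\le2+p/2-p/2=2 .$$
So $\Lambda^\lambda(2-\mathbb 1\{\text{cut}\})$ is a nonnegative supermartingale that starts at two.

By Ville's inequality and a union bound, a halt has probability at most $4(|\Theta|+1)e^{-a\epsilon/(4\sigma)}$. This is at most $\zeta^2/2$ for small $a_1$. Changing to any tracked kernel at most doubles the probability. ∎

The *record* $o$ of the episode lists the pairs played, their costs and the states reached, with the last state replaced by $\dagger$ after a cut. It determines all $Y_x$. Let $G_\theta$ be the conditional law of $c_k$ given $\theta$. Let $\mathbb L(Q,G)$ be the law of the record when the kernel is $Q$ and the cost function is drawn independently from $G$, with the learner's rule held fixed. Define
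$$\mathbb P_\theta=\mathbb L(P_\theta^\circ,G_\theta),\qquad\mathbb Q_\theta=\mathbb L(\bar P,G_\theta).$$
Since the adversary is oblivious, $\mathbb P_\theta$ is the law of the record given $\theta$. It is the law used in Eq. (3). A subscript $\mu$ in place of $\theta$ denotes the average over $\theta\sim\mu$, and we write $\mathbb Q=\mathbb Q_\nu$.

Let $\Lambda_\theta(o)$ and $\tilde\Lambda(o)$ be the final likelihood ratios. The kernel enters the probability of a record only through the product of its transition probabilities. Hence, for every $G$,
$$\mathbb L(P_\theta^\circ,G)=\Lambda_\theta\,\mathbb L(\bar P,G),\qquad\mathbb L(\tilde P,G)=\tilde\Lambda\,\mathbb L(\bar P,G).\tag{6}$$
In particular, $\mathbb P_\nu$, $\mathbb Q$ and $\tilde\Lambda\mathbb Q$ are within a factor of two of each other.

For a function $f$ and a signed measure $d$ on the support of $\mathbb Q$, define
$$\|f\|^2=\sum_of(o)^2\mathbb Q(o),\qquad\Psi(d)=\sum_o\frac{d(o)^2}{\mathbb Q(o)+|d(o)|}.$$
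The function $\Psi$ is convex, is increasing in each $|d(o)|$, and satisfies $\Psi(ad)\le\max\{|a|,a^2\}\Psi(d)$. So $\Psi(d_1+\dots+d_m)\le m\sum_i\Psi(d_i)$. Also $\Psi(f\mathbb Q)\le\|f\|^2$.

We need two more inequalities:
$$|\langle f,d\rangle|\le\|f\|\sqrt{2\Psi(d)}+2\|f\|_\infty\Psi(d),\tag{7}$$
$$\Psi(\mathbb P_\mu-\mathbb P_\nu)\le6\,\mathrm{KL}(\mathbb P_\mu\|\mathbb P_\nu).\tag{8}$$
For Eq. (7), apply the Cauchy-Schwarz inequality where $|d|\le\mathbb Q$, and use $|d|\le2d^2/(\mathbb Q+|d|)$ elsewhere. For Eq. (8), put $d=\mathbb P_\mu-\mathbb P_\nu$. Then $\mathbb P_\mu+\mathbb P_\nu\le3(\mathbb Q+|d|)$, and
$$\sum_o\frac{d^2}{\mathbb P_\mu+\mathbb P_\nu}\le2\sum_o\big(\sqrt{\mathbb P_\mu}-\sqrt{\mathbb P_\nu}\big)^2\le2\,\mathrm{KL}(\mathbb P_\mu\|\mathbb P_\nu).$$

Let $q(x,h)=\mathbb Q(x_h=x)$ and $d_\theta=\mathbb Q_\theta-\mathbb Q$. The following quantity measures separately how $\mu$ differs from $\nu$ in its transition and in its costs:
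$$X(\mu)=\sum_xq(x)\,\chi^2\big(P_\mu^\circ(\cdot|x)\,\|\,\bar P(\cdot|x)\big)+\Psi(d_\mu).$$

**Lemma 7.** *For every $\mu$, we have $X(\mu)\lesssim I(\mu)+I(\nu)$. Moreover, $\Psi(\mathbb P_\nu-\mathbb Q)\lesssim I(\nu)$.*

*Proof.* Write $\Lambda_\theta=\prod_h(1+z_{\theta,h})$, with one factor per recorded step. Let
$$\phi_\theta=\Lambda_\theta-1,\qquad\xi_\theta=\sum_hz_{\theta,h},\qquad r_\theta=\phi_\theta d_\theta,\qquad\bar X_\mu=\mathbb E_{\theta\sim\mu}X(\delta_\theta).$$
Under $\mathbb Q$, the $z_{\theta,h}$ are martingale differences, and they are affine in $P^\circ_\theta$. Hence the first term of $X(\mu)$ equals $\|\xi_\mu\|^2$. Also $\xi_\nu=0$ and $d_\nu=0$.

*Second-order terms.* We have $\phi_\theta-\xi_\theta=\sum_h(\Lambda_{\theta,h-1}-1)z_{\theta,h}$, where $\Lambda_{\theta,h-1}$ is the partial product. Orthogonality of martingale differences gives $\|\phi_\theta-\xi_\theta\|\le\epsilon\|\xi_\theta\|$. Together with $|\phi_\theta|\le\epsilon$ and convexity, this yields
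$$\|\phi_\mu-\xi_\mu\|^2\le\epsilon^2\bar X_\mu,\qquad\Psi(r_\mu)\le\epsilon\bar X_\mu.\tag{9}$$
By Eq. (6),
$$\mathbb P_\mu-\mathbb Q=\phi_\mu\mathbb Q+d_\mu+r_\mu.$$
Taking $\mu=\nu$ gives $\Psi(\mathbb P_\nu-\mathbb Q)\le4\epsilon\bar X_\nu$. Now set
$$e=\phi_\mu\mathbb Q+d_\mu=(\mathbb P_\mu-\mathbb P_\nu)+(\mathbb P_\nu-\mathbb Q)-r_\mu .$$
Writing $\mathrm{KL}_\mu=\mathrm{KL}(\mathbb P_\mu\|\mathbb P_\nu)$, Eq. (8) and Eq. (9) give
$$\Psi(e)\le18\,\mathrm{KL}_\mu+12\epsilon\bar X_\nu+3\epsilon\bar X_\mu .$$

*Orthogonality.* By Eq. (6), $\Lambda_\theta\mathbb Q_{\theta'}$ is a probability measure for all $\theta$ and $\theta'$. So $\langle\phi_\theta,\mathbb Q_{\theta'}\rangle=0$, and therefore $\langle\phi_\mu,d_\mu\rangle=0$. By Eq. (7),
$$\|\phi_\mu\|^2=\langle\phi_\mu,e\rangle\le\tfrac12\|\phi_\mu\|^2+3\Psi(e).$$
Thus $\|\phi_\mu\|^2\le6\Psi(e)$, and $\Psi(d_\mu)\le2\Psi(e)+2\|\phi_\mu\|^2\le14\Psi(e)$. Using Eq. (9) again,
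$$X(\mu)\le26\Psi(e)+2\epsilon^2\bar X_\mu\le500\,(\mathrm{KL}_\mu+\epsilon\bar X_\mu+\epsilon\bar X_\nu).\tag{10}$$

*Bounding the averages.* Apply Eq. (10) to point masses and average over $\mu$. Since $500\epsilon\le1/4$,
$$\bar X_\mu\le500\,\mathbb E_\mu\mathrm{KL}_\theta+(\bar X_\mu+\bar X_\nu)/4 .$$
The case $\mu=\nu$ gives $\bar X_\nu\le1000\,\mathbb E_\nu\mathrm{KL}_\theta$. The general case then gives $\bar X_\mu\le1000(\mathbb E_\mu\mathrm{KL}_\theta+\mathbb E_\nu\mathrm{KL}_\theta)$. Substituting these bounds proves both claims. ∎

### C.3 Regret in one episode

Let $\tilde c(x)$ be the mean of $c(x)$ under $G_{\mu_x}$, so that
$$\langle\bar v,\tilde c\rangle=\mathbb E_k\langle v_\theta,c_k\rangle.\tag{11}$$
Let $\tilde q$ be the $H$-step occupancy measure of $\pi$ under $\tilde P$, without aborts or halts. We claim that
$$\tilde q(x,h)=\bar v(x,h)\ \text{ (finite horizon)},\qquad\tilde q(x)\le\bar v(x)\ \text{ (SSP)}.\tag{12}$$
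In the first case, averaging the flow equations of the $v_\theta$ gives $\sum_a\bar v((s,a),h+1)=\sum_x\bar v(x,h)\tilde P_h(s|x)$, and the claim follows by induction on $h$. In SSP, averaging the flow equations and using $P_\theta\ge P^\circ_\theta$ on $\mathcal S$ gives
$$\bar v(s,a)\ge\pi(a|s)\Big(\mathbb 1\{s=s_0\}+\sum_x\bar v(x)\tilde P(s|x)\Big).$$
Iterating this inequality $H$ times proves the claim.

Call $x$ *heavy* if $\bar v(x)\ge\zeta$. With the convention $0/0=0$, define
$$\mathcal I_k=SA\,I(\nu)+\sum_{x\text{ heavy}}\Big(I(\mu_x)+\sum_h\frac{q(x,h)}{q(x)}I(\mu_{x,h})\Big).$$

**Lemma 8.** $\ \mathbb E_k[Y]-\langle\tilde q,\tilde c\rangle\lesssim B\big(\sqrt{\mathcal I_k}+\mathcal I_k+1/K\big)$.

*Proof.* By Eq. (6), $\langle Y_x,\tilde\Lambda\mathbb Q_{\mu_x}\rangle$ is the mean of $Y_x$ when the path follows $\tilde P$ and the cost is drawn independently from $G_{\mu_x}$. This mean is at most $\tilde q(x)\tilde c(x)+H\zeta^2$. In SSP this follows from Lemma 2, and in the finite-horizon setting from Lemma 6. It remains to bound
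$$\langle Y,\mathbb P_\nu\rangle-\sum_x\langle Y_x,\tilde\Lambda\mathbb Q_{\mu_x}\rangle=\langle Y,\mathbb P_\nu-\mathbb Q\rangle-\langle Y,(\tilde\Lambda-1)\mathbb Q\rangle-\sum_x\langle\tilde\Lambda Y_x,d_{\mu_x}\rangle .$$
The measures $\mathbb Q$ and $\mathbb P_\nu$ have the same support, on which $\sum_x|Y_x|\le B$.

By Eq. (7) and Lemma 7, the first term is $\lesssim B(\sqrt{I(\nu)}+I(\nu))$.

The second term has absolute value at most $B\|\tilde\Lambda-1\|$. Orthogonality of martingale differences gives
$$\|\tilde\Lambda-1\|^2\le2\sum_{x,h}q(x,h)\,\chi^2\big(\tilde P_h(\cdot|x)\,\|\,\bar P(\cdot|x)\big).$$
For a heavy pair with $q(x)>0$, the divergence is at most $X(\mu_{x,h})/q(x)$. For a pair that is not heavy, it is at most one, and $q(x)\le2\tilde q(x)\le2\zeta$. By Lemma 7, $\|\tilde\Lambda-1\|^2\lesssim\mathcal I_k+SA\zeta$.

In the third term, a pair that is not heavy contributes at most $\langle|Y_x|,\tilde\Lambda(\mathbb Q_{\mu_x}+\mathbb Q)\rangle\le2\tilde q(x)\le2\zeta$. For the heavy pairs, apply Eq. (7), the Cauchy-Schwarz inequality with $\sum_x\|Y_x\|^2\le B^2$, and Lemma 7:
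$$\sum_{x\text{ heavy}}|\langle\tilde\Lambda Y_x,d_{\mu_x}\rangle|\lesssim\sum_{x\text{ heavy}}\Big(\|Y_x\|\sqrt{X(\mu_x)}+BX(\mu_x)\Big)\lesssim B\big(\sqrt{\mathcal I_k}+\mathcal I_k\big).\qquad∎$$

### C.4 Summing the information

**Lemma 9.** *Let $W(1),\dots,W(m)$ be nonnegative functions of $\theta$, with $m\le H$ and $W=\sum_jW(j)\le H$. Let $W_k(j)=\mathbb E_kW(j)$ and $W_k=\mathbb E_kW$. Let $\mu_{k,j}$ be the posterior in episode $k$ reweighted by $W(j)$. Then*
$$\mathbb E\sum_{k\le\tau}\mathbb 1\{W_k\ge\zeta\}\sum_j\frac{W_k(j)}{W_k}I(\mu_{k,j})\lesssim\iota^2 .$$
*The same holds from any stopping time on, with functions $W(j)$ chosen at that time.*

*Proof.* We first bound the sum with $\mathrm{KL}(\mathbb P_{\mu_{k,j}}\|\mathbb P_\nu)$ in place of $I(\mu_{k,j})$, for arbitrary $m$. Let $\Phi_k=\sum_jW_k(j)\ln W_k(j)$. This is a submartingale, and
$$W_k\ln(W_k/m)\le\Phi_k\le W_k\ln H .$$
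By Bayes' rule, the mean of $W(j)$ given $\mathcal F_k$ and the record $o$ is $W_k(j)\mathbb P_{\mu_{k,j}}(o)/\mathbb P_\nu(o)$. The record is part of $\mathcal F_{k+1}$, so Jensen's inequality gives
$$\sum_jW_k(j)\,\mathrm{KL}(\mathbb P_{\mu_{k,j}}\|\mathbb P_\nu)\le\mathbb E_k\Phi_{k+1}-\Phi_k .$$

Fix a level $a=2^i\zeta\le H$, with $i\ge0$, and consider the first episode with $W_k\in[a,2a)$. Since $W_k$ is a martingale, the expected increase of $\Phi$ from then on is at most $2a\ln(Hm/\zeta)$. So all episodes with $W_k\in[a,2a)$ together contribute at most $2\ln(Hm/\zeta)$. There are $O(\iota)$ levels, and the sum is $O(\iota(\iota+\ln m))$.

This handles the first term of Eq. (3). For the second, apply the same bound to the functions $W\cdot\mathbb 1\{\theta=j\}$, for $j\in\Theta$. The contribution is $O(\epsilon\iota(\iota+\ln|\Theta|))=O(\iota^2)$. The last claim follows by conditioning. ∎

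### C.5 Proof of Theorem 2

Fix $k\le\tau$. By Eq. (12), $\sum_x\tilde q(x)\le T$. A timeout thus has probability at most $T/H\le1/K$ under $\tilde\Lambda\mathbb Q$, and at most $2/K$ under $\mathbb P_\nu$. Lemmas 2 and 6 give $\mathbb E_k[\ell_k]\le\mathbb E_k[Y]+\beta_k+7/K$.

Costs are nonnegative, so Eq. (11) and Eq. (12) give $\langle\tilde q,\tilde c\rangle\le\mathbb E_k\langle q^\star,c_k\rangle$. By Lemma 8,
$$\mathbb E_k[\ell_k-\langle q^\star,c_k\rangle]\lesssim B\big(\sqrt{\mathcal I_k}+\mathcal I_k+1/K\big)+\beta_k .$$
Recall that $\mu_{x,h}=\mu_x$. Apply Lemma 9 with $m=1$, once to $W=1$ and once to $W=v_\theta(x)$ for each $x$. This gives $\mathbb E\sum_{k\le\tau}\mathcal I_k\lesssim SA\iota^2$. By the Cauchy-Schwarz inequality and $K\ge SA$,
$$\mathbb E[\tilde R_K]=\tilde O\big(\sqrt{SAK}+N_\dagger\big).$$
Here $N_\dagger=\tilde O(S^3A/\sigma^2)=\tilde O(S^{11}A^5)$. Section C.1 and Lemma 1 complete the proof. ∎

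## Appendix D: Omitted details for Section 6

*Proof of Theorem 3.* Let $\gamma_k$ be the probability that $\pi_\theta$ is cut under $P_\theta^\circ$, using the counts of episode $k$. It is a function of $\theta$ and the history. It is nonincreasing in $k$, because $\kappa$ is.

*Cuts.* Fix $k\le\tau$. By Eq. (12),
$$\mathbb E_k\gamma_k=\sum_{x,h}\bar v(x,h)\tilde P_h(\dagger|x)$$
is the cut probability of $\pi$ under $\tilde P$ without halts. Comparing $\mathbb P_\nu$ with $\tilde\Lambda\mathbb Q$ and using Lemma 6,
$$\beta_k\le2\mathbb E_k\gamma_k,\qquad\mathbb E_k\gamma_k\le2\beta_k+\zeta^2 .$$
Lemma 3(b) applies to the first $K_0$ episodes, so $\mathbb E\sum_{k\le\min\{K_0,\tau\}}\gamma_k\lesssim N_\dagger$. The sequence $\mathbb 1\{k\le\tau\}\gamma_k$ is nonincreasing and $K\le LK_0$. Therefore
$$\mathbb E\sum_{k\le\tau}\gamma_k\lesssim LN_\dagger=\tilde O(S^{13}A^6).\tag{13}$$

*One episode.* The normalization gives $\langle v_\theta,c_k\rangle\le\langle q^\star,c_k\rangle+\gamma_k$. Also $\mathbb E_k[\ell_k]\le\mathbb E_k[Y]+\beta_k+\zeta^2$. By Eq. (11), Eq. (12) and Lemma 8,
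$$\mathbb E_k[\ell_k-\langle q^\star,c_k\rangle]\lesssim B\big(\sqrt{\mathcal I_k}+\mathcal I_k+1/K\big)+\mathbb E_k\gamma_k.\tag{14}$$

*Information.* Let $x$ be heavy. Comparing $\mathbb Q$ with $\tilde\Lambda\mathbb Q$ and using Lemma 6,
$$q(x,h)\le2\bar v(x,h),\qquad q(x)\ge\frac{\bar v(x)-H\zeta^2}{1+\epsilon}\ge\frac{\bar v(x)}2 .$$
Moreover, $I$ is convex, and $\mu_x$ is the mixture of the $\mu_{x,h}$ with weights $\bar v(x,h)/\bar v(x)$. Hence
$$\mathcal I_k\le SA\,I(\nu)+5\sum_{x\text{ heavy}}\sum_h\frac{\bar v(x,h)}{\bar v(x)}I(\mu_{x,h}).$$
Apply Lemma 9 to $W=1$ and, for each $x$, to $W(h)=v_\theta(x,h)$. It shows that the expected sum of $\mathcal I_k$ over one phase is $O(SA\iota^2)$. The first $K_0$ episodes meet at most $L$ phases, and the others meet one. So $\mathbb E\sum_{k\le\tau}\mathcal I_k\lesssim LSA\iota^2$, and
$$\mathbb E\sum_{k\le\tau}\sqrt{\mathcal I_k}\lesssim\iota\sqrt{K_0LSA}+\iota\sqrt{KSA}\lesssim\iota\sqrt{(K+L)SA}.$$
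Summing Eq. (14) and using Eq. (13) gives $\mathbb E[\tilde R_K]=\tilde O(\sqrt{SAK}+S^{13}A^6)$. Section C.1 and Lemma 1 complete the proof. ∎

## Appendix E: Cited results

**Fact 1** (Cohen et al., 2020; in this form, Chen and Luo, 2021, Section 3 and proof of Lemma 1). *Run Bernstein-SSP with unit costs and confidence parameter $\delta$, from arbitrary initial states. With probability at least $1-\delta$, its first $n$ episodes take at most*
$$Dn+O\Big(DS\sqrt{An}\,\ln\tfrac{nDSA}\delta+D^{3/2}S^2A\ln^2\tfrac{nDSA}\delta\Big)$$
*steps.*

**Fact 2** (Cohen et al., 2020, Theorem D.3). *Let $Z_n$ be the sum of the first $n$ terms of an i.i.d. sequence in $[0,1]$ with mean $p$. With probability at least $1-\delta$, for all $n\ge1$,*
$$|Z_n-np|\le2\sqrt{Z_n\ln(2n/\delta)}+7\ln(2n/\delta).$$

**Fact 3** (Lattimore and Szepesvári, 2020, Theorem 28.5, applied to the log-barrier with $y-\ln(1+y)\le y^2$ for $y\ge-1/2$). *Let $\Omega\subseteq[0,H]^\Gamma$ be convex and compact, and let $\hat q_k$ be as in step 1 of Algorithm 2. Suppose that $\eta(\hat q_k(x)+\zeta)\hat c_k(x)\ge-1/2$ for all $k$ and $x$. Then, for every $q\in\Omega$,*
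$$\sum_k\langle\hat q_k-q,\hat c_k\rangle\le\frac{SA\ln(1+H/\zeta)}\eta+\eta\sum_{k,x}(\hat q_k(x)+\zeta)^2\hat c_k(x)^2 .$$
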